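\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\real}{\mathbb{R}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\gC}{\mathcal{C}}
\newcommand{\gK}{\mathcal{K}}
\newcommand{\gN}{\mathcal{N}}
\newcommand{\gT}{\mathcal{T}}
\newcommand{\gW}{\mathcal{W}}

\begin{document}

\title{\LARGE Slow monotonic tracking for nonlinear systems:\\ a second-order frequency test}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we ask when a smooth nonlinear multi-input multi-output (MIMO) plant can be taken from rest to a new set-point with every output monotonic. We assume that the set-points are joined by a path of linearly stabilisable equilibria along which each output has non-zero slope, and that the linearisation at the initial equilibrium is right invertible. No relative degree or minimum phase assumption is made. The only possible obstacles are the positive real zeros $\lambda$ of this one linearisation, with output directions that agree in sign with the step. To each of them we attach a Hermitian form, built from the second derivatives of the plant. If each form takes a positive value on its line $\re s=\lambda/2$, then arbitrarily slow monotonic transitions exist. Redundant inputs can thus remove an undershoot that linear theory declares unavoidable. If one zero fails the test and satisfies a non-degeneracy condition, automatic for single-input single-output plants, then every sufficiently slow transition undershoots, whatever the controller. Here slow means that finitely many derivatives of the state and input are small. Examples show that this converse fails if either non-degeneracy or slowness is dropped.
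\end{abstract}

\section{Introduction}

When the set-point of a converter, a turbine or a vehicle is changed, one would like each regulated variable to move towards its new value without ever turning back. The classical obstacle is a real non-minimum phase zero. In a single-input single-output (SISO) linear plant, such a zero forces undershoot under every controller \cite{Middleton,Hoagg}. Conversely, a SISO linear plant with no real non-negative zeros can always be given a monotonic step response \cite{Darbha}. The controller orders and decay rates for which this is possible were recently determined in \cite{Taghavian}.

For linear MIMO plants the directions of the zeros matter as well \cite{Johansson}. Ntogramatzidis, Tr\'egou\"et, Schmid and Ferrante \cite{NTSF} characterised the right invertible linear plants for which a state feedback gives a monotonic response from every initial state. Their design hides most of the closed-loop modes in the kernel of the Rosenbrock matrix. They observed that non-minimum phase zeros need not prevent monotonicity, although in their setting this requires direct feedthrough.

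Much less is known for nonlinear plants. Non-overshooting designs are available for strict-feedback and feedback linearisable systems \cite{Krstic,Schmid}, where unstable zero dynamics do not arise. In the opposite direction, lower bounds on undershoot \cite{Lau} and on tracking cost \cite{Seron,Aguiar} have been extended to classes of nonlinear non-minimum phase systems. These works carry linear limitations over to the nonlinear case. They do not decide when a monotonic change of set-point is possible, nor whether a real zero of the linearisation is always a true obstacle.

The objective of this paper is to answer these two questions for slow transitions, outside a degenerate case. We consider a path of linearly stabilisable equilibria along which every output has non-zero slope, and we assume that the linearisation at its initial point is right invertible. A positive real zero $\lambda$ of that linearisation, together with a direction that agrees in sign with the step, is called a {\em blocking pair}. The pair is {\em removable} if the Hessian of the plant in that direction takes a positive value on the kernel of the Rosenbrock matrix at some point of the line $\re s=\lambda/2$ that is not an invariant zero. We prove the following.
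\begin{itemize}
\item If all blocking pairs are removable, a gain-scheduled state feedback with feedforward achieves an arbitrarily slow transition in which all outputs are strictly monotonic (Theorem~\ref{th:suff}). The step need not be small, and the zeros met later along the path play no role.
\item If some blocking pair is not removable and is {\em regular} (a non-degeneracy condition, see Definition~\ref{def:pairs}), then no sufficiently slow motion can leave the initial equilibrium without undershoot (Theorem~\ref{th:nec}).
\end{itemize}
When all blocking pairs are regular, the test is therefore necessary and sufficient for slow monotonic tracking (Theorem~\ref{th:main}). For square plants it then confirms the verdict of the linearisation. For plants with more inputs than outputs it can overturn that verdict. The motions used in \cite{NTSF} to hide modes are invisible only to first order, and at second order they can do the work of the undershoot. For example, the voltage of a balanced two-phase boost converter can be lowered monotonically, although its linearisation must undershoot in both directions.

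Several tools are borrowed. For linear plants the test reduces to a sign condition on the zero directions, which is in essence the controllability criterion of Brammer \cite{Brammer} and of Heemels and Camlibel \cite{Heemels}. We do not claim this case as new, and Proposition~\ref{prop:cone} adapts the invariant cone argument behind such criteria. The construction of the transition combines quasi-static deformation \cite{CoronTrelat} with the power series method \cite[Ch.~8]{Coron}. The use of interpolation inequalities to let a quadratic term dominate a remainder follows Beauchard and Marbach \cite{BM}. The frequency test is a relative of the $\pi$-test of periodic control \cite{Bittanti}.

{\bf Notation.} Smooth means $C^\infty$, and $C_c^\infty$ denotes smooth functions of compact support. Inequalities between vectors hold entry by entry, $|\cdot|$ is the Euclidean norm, and $(a,b)$ is the column vector obtained by stacking $a$ and $b$. The conjugate transpose of $M$ is $M^\ast$. We write $\partial=d/dt$, so that a polynomial matrix $M(s)$ defines a differential operator $M(\partial)$. Integrals without limits are over $\real$.

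\section{Problem Formulation}

Consider the plant
\begin{equation}\label{plant}
\dot x=f(x,u),\qquad y=h(x,u),
\end{equation}
where $x\in\real^n$, $u\in\real^m$, $y\in\real^p$, and $f,h$ are smooth. We write $w=(x,u)$ and $\Phi=(f,h)$. The initial and final operating points are joined by a smooth path of equilibria
\[
\gamma(\theta)=(\bar x(\theta),\bar u(\theta)),\qquad \Phi(\gamma(\theta))=(0,\bar y(\theta)),\qquad \theta\in[0,1].
\]
We translate the coordinates so that $\gamma(0)=0$ and $\bar y(0)=0$, and we reverse the sign of each output that has to decrease.

Let $A_\theta$ and $B_\theta$ be the Jacobians of $f$ with respect to $x$ and $u$ at $\gamma(\theta)$. Let $\Sigma=(A,B,C,D)$ be the linearisation of \eqref{plant} at the origin, with Rosenbrock matrix
\[
P(s)=\begin{bmatrix}A-sI&B\\ C&D\end{bmatrix}.
\]
The following assumption is in force throughout the paper.

\begin{assumption}\label{ass}
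For all $\theta\in[0,1]$, we have $\bar y'(\theta)>0$ and the pair $(A_\theta,B_\theta)$ is stabilisable. The system $\Sigma$ is right invertible, i.e., $P(s)$ has full row rank except at finitely many points, the invariant zeros of $\Sigma$.
\end{assumption}

If $\Sigma$ is stabilisable and right invertible and has no zero at the origin, as in \cite{NTSF}, the implicit function theorem provides such a path for every small step with non-zero entries.

Define
\[
R(w)=\Phi(w)-\Phi'(0)\,w,\qquad Q(w)=\tfrac12\,\Phi''(0)[w,w],
\]
so that $R(w)=Q(w)+O(|w|^3)$ near the origin. Then \eqref{plant} reads
\begin{equation}\label{plant2}
P(\partial)\,w+R(w)=(0,y).
\end{equation}

A {\em motion} is a smooth solution $w:\real\to\real^{n+m}$ of \eqref{plant} with $w(t)=0$ for $t\le0$. It is a {\em transition} if $w(t)\to\gamma(1)$ as $t\to\infty$. It is {\em $(N,\varepsilon)$-slow} if
\[
|w^{(k)}(t)|\le\varepsilon\qquad\text{for all $t\in\real$ and $k\in\{1,\ldots,N\}$.}
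\]

\begin{problem}\label{p1}
For every $N\ge1$ and $\varepsilon>0$, find an $(N,\varepsilon)$-slow transition that is monotonic, i.e., $\dot y(t)\ge0$ for all $t$.
\end{problem}

\begin{problem}\label{p2}
For every $N\ge1$ and $\varepsilon>0$, find an $(N,\varepsilon)$-slow transition without undershoot, i.e., $y(t)\ge0$ for all $t$.
\end{problem}

A solution of Problem~\ref{p1} also solves Problem~\ref{p2}. Both problems concern trajectories, so a negative answer applies to every controller. For a linear plant slowness is no restriction: a monotonic transition can be slowed down by convolving it with a widely spread, smooth, causal, non-negative kernel of unit mass. For nonlinear plants it is a restriction, see Remark~\ref{rem:slow}.

\section{Removing a zero: the intuitive idea}

Let $\lambda>0$, and let $\varphi=(\xi,\eta)\in\real^n\times\real^p$ satisfy $\varphi^\top P(\lambda)=0$. Let $H_\varphi$ be the symmetric matrix defined by
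\[
w^\top H_\varphi\,w=\varphi^\top Q(w).
\]
Multiply \eqref{plant2} by $e^{-\lambda t}\varphi^\top$ and integrate. The linear term disappears, and every bounded motion satisfies
\begin{equation}\label{identity}
\int e^{-\lambda t}\,\eta^\top y\,dt=\int e^{-\lambda t}\varphi^\top R(w)\,dt
=\int e^{-\lambda t}\big(w^\top H_\varphi\,w+O(|w|^3)\big)\,dt .
\end{equation}
For a linear plant the right-hand side is zero. If $\eta\ge0$ and $\eta\ne0$, every transition must then undershoot. For a nonlinear plant we may try to make the right-hand side positive with a motion that does not affect the output to first order.

Let $V(s)$ be a real polynomial matrix whose $m-p$ columns form a basis of $\ker P(s)$ for all but finitely many $s$. For $b\in C_c^\infty$, the function $w=V(\partial)\,b$ satisfies $P(\partial)\,w=0$. We call it a {\em hidden motion} of $\Sigma$. With $\hat b(s)=\int e^{-st}b(t)\,dt$, Parseval's identity gives
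\begin{equation}\label{parseval}
\int e^{-\lambda t}\,w^\top H_\varphi\,w\,dt=\frac1{2\pi}\int \hat b(\tfrac\lambda2+i\omega)^\ast\,\Pi(\omega)\,\hat b(\tfrac\lambda2+i\omega)\,d\omega,
\end{equation}
where
\begin{equation}\label{Pi}
\Pi(\omega)=V(\tfrac\lambda2+i\omega)^\ast\,H_\varphi\,V(\tfrac\lambda2+i\omega).
\end{equation}
The line $\re s=\lambda/2$ appears because the weight $e^{-\lambda t}$ is shared between two factors.

\begin{definition}\label{def:pairs}
A {\em blocking pair} $(\lambda,\varphi)$ consists of a real $\lambda>0$ and a non-zero real vector $\varphi=(\xi,\eta)$ with $\varphi^\top P(\lambda)=0$ and $\eta\ge0$. The pair is
\begin{itemize}
\item {\em removable} if $\Pi(\omega)$ has a positive eigenvalue for some $\omega\in\real$;
\item {\em regular} if $\eta>0$ and $\det\Pi(\omega)$ is not identically zero.
\end{itemize}
When $m=p$, no pair is removable, and regular means $\eta>0$.
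\end{definition}

These notions do not depend on the choice of $V$, since another choice changes $\Pi(\omega)$ by a congruence for all but finitely many $\omega$. Stabilisability implies that $\eta\neq0$ in every blocking pair.

\begin{example}\label{ex:boost}
The averaged model of a two-phase boost converter is, in normalised units,
\[
\dot x_1=1-u_1x_3,\qquad \dot x_2=1-u_2x_3,\qquad \dot x_3=u_1x_1+u_2x_2-x_3,
\]
where $x_1,x_2$ are the inductor currents and $x_3$ is the voltage. The balanced equilibria are $x_3>1$, $x_1=x_2=x_3^2/2$, $u_1=u_2=1/x_3$. Their linearisations are controllable: the left kernel of $B_\theta$ is spanned by $[x_1\ x_2\ x_3]$, and $[x_1\ x_2\ x_3]A_\theta=[1\ \ 1\ \ {-2x_3}]$ is not a multiple of this row.

We start from $x=(2,2,2)$ and set $y=\sigma(x_3-2)$, with $\sigma=1$ to raise the voltage and $\sigma=-1$ to lower it. In deviation variables, $\ker P(s)$ is spanned by $V(s)=(2,-2,0,-s,s)$, except at the only invariant zero $\lambda=1/2$. The three equations add up to
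\[
\partial(x_1+x_2+x_3)=\tfrac12(x_1+x_2+x_3)-\tfrac52x_3+\sum_{k=1}^2u_k(x_k-x_3).
\]
Up to scaling, the only blocking pair therefore has $\varphi=(\sigma,\sigma,\sigma,5/2)$, and
\[
w^\top H_\varphi w=\sigma\sum_{k=1}^2u_k(x_k-x_3),\qquad \Pi(\omega)=-\sigma .
\]
The pair is regular, and it is removable exactly when the voltage is lowered. The hidden motion is an imbalance between the two currents. It absorbs inductor energy that would otherwise be pushed into the capacitor.
\end{example}

Two difficulties separate this idea from a proof. For sufficiency, all the unstable zeros have to be served at once, by hidden motions whose effects do not add linearly. For necessity, $\Pi$ may be singular at some frequencies and invariant zeros may lie on $\re s=\lambda/2$, so the quadratic term in \eqref{identity} does not obviously dominate the remainder.

\section{Mathematical background}

By the Smith form, there are real unimodular polynomial matrices $U$ and $[\,W\ \ V\,]$ such that
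\begin{equation}\label{smith}
U(s)\,P(s)\,[\,W(s)\ \ V(s)\,]=[\,S(s)\ \ 0\,],
\end{equation}
where $S$ is square and diagonal with non-zero diagonal entries $S_j(s)$. We use this $V$ from now on. Note that $PV=0$, and that $PW=U^{-1}S$ is square with determinant not identically zero.

\subsection{Hidden motions}

Let $\gW$ be the space of hidden motions $V(\partial)\,b$ with $b\in C_c^\infty$ real and supported in $(1,\infty)$. We use the following factorisation theorem \cite{Yakubovich,RR}: if a matrix polynomial $\Gamma(\omega)$ is Hermitian and positive semidefinite for all real $\omega$, then $\Gamma(\omega)=M(\omega)^\ast M(\omega)$ on $\real$ for some square complex matrix polynomial $M$.

\begin{lemma}\label{lem:hidden}
Let $(\lambda,\varphi)$ be a blocking pair.

(i) If it is removable, then $\int e^{-\lambda t}w^\top H_\varphi w\,dt>0$ for some $w\in\gW$.

(ii) If it is regular and not removable, and $m>p$, there is a square complex polynomial matrix $E$ with $\det E\not\equiv0$ such that, for all $b\in C_c^\infty$ and $w=V(\partial)\,b$,
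\[
\int e^{-\lambda t}\,w^\top H_\varphi\,w\,dt=-\int e^{-\lambda t}\,|E(\partial)\,b|^2\,dt .
\]
\end{lemma}

\begin{IEEEproof}
(i) Let $c^\ast\Pi(\omega_0)\,c>0$. By continuity we may take $\omega_0\ne0$. Put $s_0=\lambda/2+i\omega_0$, choose a non-zero real $\beta\in C_c^\infty$ supported in $(1,2)$, and let $b(t)=\beta(t/L)\re(c\,e^{s_0t})$ with $L\ge1$. Then $w=V(\partial)\,b$ is supported in $(L,2L)$, where
\[
e^{-\lambda t/2}\,w(t)=\beta(t/L)\re\big(V(s_0)\,c\,e^{i\omega_0t}\big)+O(1/L).
\]
The integral equals $\frac L2\,c^\ast\Pi(\omega_0)\,c\int\beta^2dt+O(1)$, which is positive for large $L$.

(ii) Factorise $-\Pi(\omega)=M(\omega)^\ast M(\omega)$, define $E$ by $E(\lambda/2+i\omega)=M(\omega)$, and use \eqref{parseval}.
\end{IEEEproof}

\subsection{Causal decaying solutions of the linearised equation}

Let $\gN$ be the space of functions $\psi=(\psi_x,\psi_y):\real\to\real^n\times\real^p$ that solve
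\[
P(-\partial)^\top\psi=0
\]
and whose entries are combinations of terms $t^ke^{-\mu t}$ with $\re\mu\ge0$. The space is finite-dimensional, because its elements also solve the square non-singular system $(PW)(-\partial)^\top\psi=0$. It is invariant under $\partial$ and under time shifts. Since $P(-\partial)^\top(e^{-\mu t}\varphi)=e^{-\mu t}P(\mu)^\top\varphi$, the eigenvalues of $-\partial$ on $\gN$ are invariant zeros of $\Sigma$.

\begin{lemma}\label{lem:solve}
Let $d\in C_c^\infty$ vanish for $t\le0$, and let $\int\psi^\top d\,dt=0$ for all $\psi\in\gN$. Let $a$ be the solution of $S(\partial)\,a=U(\partial)\,d$ that vanishes for $t\le0$, and set $v=W(\partial)\,a$. Then $P(\partial)\,v=d$, and $v$ and all its derivatives decay exponentially as $t\to\infty$.
\end{lemma}

\begin{IEEEproof}
The first claim follows from $PW=U^{-1}S$. Let $q=U(\partial)\,d$, let $\mu$ be a root of $S_j$ with $\re\mu\ge0$, and let $k$ be smaller than its multiplicity. Denote by $U_j$ the $j$-th row of $U$. By \eqref{smith}, $U_jP$ is divisible by $S_j$. Hence the real and imaginary parts of $\psi=U_j(-\partial)^\top(t^ke^{-\mu t})$ lie in $\gN$, and
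\[
\int t^ke^{-\mu t}q_j\,dt=\int\psi^\top d\,dt=0 .
\]
The Laplace transform $\hat q_j/S_j$ of $a_j$ therefore has no pole with non-negative real part. For large $t$, the function $a_j$ is an exponential polynomial whose exponents are the poles of this transform. Thus $a$ decays exponentially with all its derivatives, and so does $v$.
\end{IEEEproof}

\subsection{A weighted estimate for small signals}

Fix $\lambda>0$. For $\alpha\ge1$, let
\[
J_\alpha(z)=\int e^{-\lambda t}\,|z(t)|^\alpha\,dt .
\]
A sequence $z_\nu\in C_c^\infty$ is {\em null} if $\sup_t|z_\nu^{(k)}(t)|\to0$ for every $k\ge0$. No bound is imposed on the supports. If $(z_\nu)$ is null, so is $(M(\partial)z_\nu)$ for any polynomial matrix $M$. We write $X_\nu=o(Y_\nu)$ if $|X_\nu|\le\varepsilon_\nu Y_\nu$ for large $\nu$, with $\varepsilon_\nu\to0$.

The next lemma says that any gain in the exponent pays both for a loss of derivatives and for a resonance.

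\begin{lemma}\label{lem:null}
Let $(z_\nu)$ be null, and let $M$ be a square complex polynomial matrix with $\det M\not\equiv0$. Then, for $1\le\alpha<\beta$ and $k\ge0$,
\[
J_\beta(z_\nu^{(k)})=o\big(J_\alpha(M(\partial)\,z_\nu)\big).
\]
\end{lemma}

\begin{IEEEproof}
Constants independent of $\nu$ are denoted by $c$. Suppose first that $M$ is the identity. On an interval $I$ of unit length, for $N>k$, the Gagliardo--Nirenberg inequality \cite{Nirenberg} gives
\[
\|z^{(k)}\|_{L^\infty(I)}\le c\,\|z\|_{L^1(I)}^{1-\kappa}\,\|z\|_{C^N(I)}^{\kappa},\qquad \kappa=\frac{k+1}{N+1}.
\]
Choose $N$ so large that $\beta(1-\kappa)\ge\alpha$, and put $\varepsilon_\nu=\|z_\nu\|_{C^N(\real)}$. As $\|z_\nu\|_{L^1(I)}\le\varepsilon_\nu$, we obtain
\[
\|z_\nu^{(k)}\|_{L^\infty(I)}^\beta\le c\,\varepsilon_\nu^{\beta-\alpha}\,\|z_\nu\|_{L^1(I)}^\alpha\le c\,\varepsilon_\nu^{\beta-\alpha}\int_I|z_\nu|^\alpha dt .
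\]
Taking $I=[j,j+1]$, multiplying by $e^{-\lambda j}$ and summing over $j\in\mathbb Z$ proves the claim in this case.

For general $M$, choose $\beta'\in(\alpha,\beta)$ such that no root of $\det M$ has real part $\lambda/\beta'$. If $z\in C_c^\infty$ and $q=(\partial-\mu)z$, then
\[
z(t)=\int_{-\infty}^te^{\mu(t-t')}q(t')\,dt'=-\int_t^\infty e^{\mu(t-t')}q(t')\,dt' .
\]
If $\re\mu\ne\lambda/\beta'$, one of these formulas expresses $e^{-\lambda t/\beta'}z$ as the convolution of $e^{-\lambda t/\beta'}q$ with an integrable kernel. Hence $J_{\beta'}(z)\le c\,J_{\beta'}(q)$. Applying this to each linear factor of $\det M$ gives
\[
J_{\beta'}(z_\nu)\le c\,J_{\beta'}\big((\operatorname{adj}M)(\partial)\,M(\partial)\,z_\nu\big).
\]
By the first case, applied to $M(\partial)z_\nu$, the right-hand side is $o(J_\alpha(M(\partial)z_\nu))$. By the first case again, $J_\beta(z_\nu^{(k)})=o(J_{\beta'}(z_\nu))$.
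\end{IEEEproof}

\section{Solution to Problem~\ref{p1}}

\subsection{Serving all the unstable zeros at once}

We first show that increasing outputs and hidden motions together can meet all the conditions of Lemma~\ref{lem:solve}.

\begin{proposition}\label{prop:cone}
Suppose that every blocking pair is removable. For every linear functional $\ell$ on $\gN$ there exist $w_1\in\gW$ and an $\real^p$-valued function $\zeta\in C_c^\infty$, non-negative and supported in $(1,\infty)$, such that
\begin{equation}\label{functional}
\ell(\psi)=\int\psi^\top\big[(0,\zeta)-\partial\,Q(w_1)\big]\,dt\qquad\text{for all $\psi\in\gN$.}
\end{equation}
\end{proposition}

\begin{IEEEproof}
The blocking pairs with $|\varphi|=1$ form a compact set, and $H_\varphi$ is linear in $\varphi$. By Lemma~\ref{lem:hidden}(i), there are $w^1,\ldots,w^k\in\gW$ such that, for every blocking pair,
\begin{equation}\label{cover}
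\int e^{-\lambda t}\,(w^j)^\top H_\varphi\,w^j\,dt>0\qquad\text{for some $j$.}
\end{equation}
If there are no blocking pairs, take $k=1$ and $w^1=0$. Choose $T>1$ such that all the $w^j$ are supported in $(1,T)$ and $\mu\mapsto e^{-kT\mu}$ is injective on the invariant zeros. The second requirement excludes only countably many $T$. The functions
\[
w^{j,l}(t)=w^j\big(t-(lk+j)T\big),\qquad 1\le j\le k,\quad l\ge0,
\]
belong to $\gW$ and have disjoint supports. For finitely many coefficients $c_{jl}\ge0$ we therefore have
\[
Q\Big(\sum\sqrt{c_{jl}}\;w^{j,l}\Big)=\sum c_{jl}\,Q(w^{j,l}).
\]
It follows that the functionals \eqref{functional} with $w_1$ of this form, and with any admissible $\zeta$, make up a convex cone $\gC$. We show that $\gC$ is the whole dual space of $\gN$.

Suppose it is not. Then its dual cone
\[
\gK=\Big\{\psi\in\gN\ \Big|\ \psi_y(t)\ge0\text{ for }t\ge1,\ \ \int\dot\psi^\top Q(w^{j,l})\,dt\ge0\text{ for all }j,l\Big\}
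\]
is not $\{0\}$. It is closed, convex, and invariant under the shift $\gT\psi=\psi(\cdot+kT)$.

No non-zero $\psi\in\gN$ has $\psi_y\equiv0$. Otherwise these functions would form a non-zero $\partial$-invariant subspace. Its complexification would contain some $e^{-\mu t}(\xi,0)\ne0$ with $\xi^\top[\,A-\mu I\ \ B\,]=0$ and $\re\mu\ge0$, contrary to stabilisability. Since $\psi_y$ is analytic, it follows that $\gK\cap(-\gK)=\{0\}$.

By the Perron--Frobenius theorem for cones \cite[Ch.~1]{Berman}, a linear map that preserves a non-zero closed pointed convex cone in finite dimension has an eigenvector in that cone. Let $\psi\in\gK$ be an eigenvector of $\gT=\exp(kT\partial)$. By the choice of $T$, the exponential has a holomorphic inverse near the spectrum of $kT\partial$, so $\partial$ is a polynomial in $\gT$ on $\gN$. Thus $\psi$ is a real eigenvector of $\partial$:
\[
\psi=e^{-\lambda t}\varphi,\qquad\lambda\ge0,\qquad\varphi=(\xi,\eta),\qquad\varphi^\top P(\lambda)=0,\qquad 0\ne\eta\ge0 .
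\]
The case $\lambda=0$ is impossible, because $\varphi^\top P(0)\,\gamma'(0)=\eta^\top\bar y'(0)>0$. Hence $(\lambda,\varphi)$ is a blocking pair. For the index $j$ in \eqref{cover},
\[
\int\dot\psi^\top Q(w^{j,0})\,dt=-\lambda\,e^{-\lambda jT}\int e^{-\lambda t}(w^j)^\top H_\varphi\,w^j\,dt<0 ,
\]
which contradicts $\psi\in\gK$.
\end{IEEEproof}

\subsection{Construction of the control law}

Suppose that every blocking pair is removable. Let $\chi$ be the smooth non-decreasing function with $\chi=0$ for $t\le0$, $\chi=1$ for $t\ge1$, and
\[
\chi(t)=\frac{e^{-1/t}}{e^{-1/t}+e^{-1/(1-t)}}\qquad(0<t<1).
\]
Each of its derivatives is $O(\chi^{2/3})$. Let $\tau(t)=\int_0^t\chi(t')\,dt'$.

By Proposition~\ref{prop:cone}, we can choose $w_1$ and $\zeta$ so that
\[
d=\big(\bar x'(0)\,\dot\chi,\ \zeta\big)-\partial\,Q(w_1)
\]
satisfies the hypothesis of Lemma~\ref{lem:solve}. Let $v$ be given by that lemma, and put
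\[
\rho(t)=\int_0^tv(t')\,dt',\qquad w_2=\gamma'(0)\,\tau+\rho .
\]
The function $\rho$ is bounded. Since $P(\partial)(\gamma'(0)\chi)=(-\bar x'(0)\dot\chi,\ \bar y'(0)\chi)$, integration of $P(\partial)v=d$ gives
\begin{equation}\label{second}
P(\partial)\,w_2+Q(w_1)=(0,y_2),\qquad\text{where}\quad\dot y_2=\bar y'(0)\,\chi+\zeta .
\end{equation}
Thus $\delta w_1+\delta^2w_2$ solves \eqref{plant2} to second order in $\delta$, with increasing output $\delta^2y_2$.

We now bend this approximate solution along the path. For $\delta>0$, let
\begin{equation}\label{sched}
g(t)=e^{-\delta^2\tau(t)},\qquad\theta(t)=1-g(t),
\end{equation}
so that $\dot\theta=\delta^2\chi g$, and define
\[
w_a=(x_a,u_a)=\gamma(\theta)+\delta\,w_1+\delta^2g\,\rho .
\]
Let $X_\theta$ be the stabilising solution of $A_\theta^\top X+XA_\theta-XB_\theta B_\theta^\top X+I=0$. It is positive definite and smooth in $\theta$. With $F_\theta=-B_\theta^\top X_\theta$, the control law is
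\begin{equation}\label{law}
u=u_a(t)+F_{\theta(t)}\big(x-x_a(t)\big).
\end{equation}

\begin{theorem}\label{th:suff}
Let Assumption~\ref{ass} hold, and let every blocking pair be removable. Then Problem~\ref{p1} is solvable. More precisely, for all sufficiently small $\delta>0$, the law \eqref{law} with $x(0)=0$ generates an exponentially convergent transition with $\dot y(t)>0$ for all $t>0$. Moreover, $w-\gamma(\theta)$ and each derivative $w^{(k)}$, $k\ge1$, are $O(\delta)$ uniformly in $t$.
\end{theorem}

\begin{IEEEproof}
All estimates are uniform in $t\ge0$ and in small $\delta$. Let $r=f(w_a)-\dot x_a$ and $y_a=h(w_a)$, so that $(r,y_a)=P(\partial)w_a+R(w_a)$.

{\em Step 1: the residual.} We claim that
\begin{equation}\label{residual}
r=O(\delta^2\chi g),\qquad \dot r=O(\delta^3\chi g),\qquad
\dot y_a=\delta^2g\,\big(\bar y'(\theta)\,\chi+\zeta\big)+O(\delta^3\chi g).
\end{equation}
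Choose $T_0>1$ beyond the supports of $w_1$ and $\zeta$.

Consider first $[0,T_0]$. Here $\tau$, $\rho$ and each of their derivatives are $O(\chi^{2/3})$. This needs proof only for $\rho$ on $[0,1]$, where $d=(\bar x'(0)\dot\chi,0)$. In Lemma~\ref{lem:solve}, each $a_j^{(k)}$ is a constant multiple of $(U(\partial)d)_j^{(k)}$, or its causal convolution with a locally bounded kernel. The bound follows because $\chi$ is non-decreasing.

By Taylor's formula, there are smooth functions $\alpha_1,\alpha_2$ such that
\[
w_a=\delta w_1+\delta^2w_2+\delta^4\big[\tau^2\alpha_1(\delta^2\tau)+\tau\rho\,\alpha_2(\delta^2\tau)\big].
\]
The last term and its first two derivatives are $O(\delta^4\chi^{4/3})$. On $[0,1]$ we have $w_1=0$, so $w_a$ and $\dot w_a$ are $O(\delta^2\chi^{2/3})$, and $R(w_a)$ and its derivative are $O(\delta^4\chi^{4/3})$. On $[1,T_0]$ we have $\chi=1$, and $R(w_a)-\delta^2Q(w_1)$ and its derivative are $O(\delta^3)$. Using $P(\partial)w_1=0$ and \eqref{second}, we find that $(r,y_a)-\delta^2(0,y_2)$ and its derivative are $O(\delta^3\chi)$ on $[0,T_0]$. As $\theta=O(\delta^2)$ and $\zeta=O(\chi)$ there, \eqref{residual} holds on this interval.

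On $[T_0,\infty)$ we have $\chi=1$, $w_1=0$, $\zeta=0$ and $P(\partial)v=0$. Hence
\[
w_a=\gamma(\theta)+O(\delta^2g),\quad
\dot w_a=\delta^2g\,\big(\gamma'(\theta)+v+O(\delta^2)\big),\quad
\ddot w_a=\delta^2g\,\big(\dot v+O(\delta^2)\big).
\]
This gives $r=O(\delta^2g)$ and
\[
(\dot r,\dot y_a)=\Phi'(w_a)\,\dot w_a-(\ddot x_a,0)
=\delta^2g\,\Big[(0,\bar y'(\theta))+P(\partial)v+O(\theta\,|v|)+O(\delta^2)\Big].
\]
Since $\theta\le\delta^2t$ and $v$ decays exponentially, $\theta|v|=O(\delta^2)$. This proves \eqref{residual}.

{\em Step 2: the tracking error.} Let $e=x-x_a$ and
\[
G(t,e)=(G_x,G_y)=\Phi\big(w_a+(e,F_\theta\,e)\big)-\Phi(w_a).
\]
The closed loop is
\begin{equation}\label{error}
\dot e=G_x(t,e)+r,\qquad y=y_a+G_y(t,e),\qquad e(0)=0 .
\end{equation}
We have $G(t,0)=0$. The quantities $w_a-\gamma(\theta)$, $\dot w_a$ and $\dot\theta$ are $O(\delta)$. Therefore, for $|e|\le\delta$,
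\[
\frac{\partial G_x}{\partial e}=A_\theta+B_\theta F_\theta+O(\delta),\qquad \frac{\partial G}{\partial t}=O(\delta\,|e|).
\]
Consider any equation $\dot z=(A_\theta+B_\theta F_\theta+O(\delta))\,z+q$ with $z(0)=0$. For small $\delta$, the Lyapunov function $z^\top X_\theta z$ gives
\[
|z(t)|\le c\int_0^te^{-\kappa(t-t')}|q(t')|\,dt',
\]
with $c,\kappa>0$ independent of $\delta$. For $t'\le t$ we have $\chi(t')g(t')\le e^{\delta^2(t-t')}\chi(t)g(t)$. If $\delta^2\le\kappa/2$, it follows that
\begin{equation}\label{iss}
|q|\le K\chi g\quad\text{implies}\quad|z|\le(2c/\kappa)\,K\chi g .
\end{equation}

Applied to \eqref{error}, this gives $e=O(\delta^2\chi g)$ for as long as $|e|\le\delta$. For small $\delta$ the solution is therefore global and the bound holds for all $t$. Next, $z=\dot e$ vanishes at $t=0$ and satisfies
\[
\dot z=\frac{\partial G_x}{\partial e}\,z+\frac{\partial G_x}{\partial t}+\dot r ,
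\]
where the last two terms are $O(\delta^3\chi g)$. By \eqref{iss}, $\dot e=O(\delta^3\chi g)$.

{\em Step 3: conclusion.} Differentiating the output equation in \eqref{error}, we get
\[
\dot y=\delta^2\chi\,g\,\big(\bar y'(\theta)+O(\delta)\big)+\delta^2g\,\zeta .
\]
This is positive for all $t>0$ when $\delta$ is small. Also $w-\gamma(1)=O(g)$ for $t\ge T_0$, so $w$ is an exponentially convergent transition.

Finally, each derivative of positive order of $w_a$, $\theta$ and $r$ is $O(\delta)$. Each partial derivative of $G$ is bounded for $|e|\le1$, and $G(t,0)\equiv0$. Repeated differentiation of \eqref{error} gives, by induction, $e^{(k)}=O(\delta)$ for every $k$. The remaining claims follow from $w=w_a+(e,F_\theta e)$.
\end{IEEEproof}

\begin{remark}
The ratio between a hidden motion of size $\delta$ and an initial output of size $\delta^2$ reflects a real constraint. Let $(\lambda,\varphi)$ be a blocking pair, and let a motion with $|w|\le1$ and $y\ge0$ satisfy $\eta^\top y(t)\ge\Delta$ for $t\ge T$. Then \eqref{identity} gives $\sup|w|\ge c\,e^{-\lambda T/2}\sqrt\Delta$, with $c>0$ depending only on the plant and the pair. Thus no controller whose state and input responses are $O(\Delta)$ can track arbitrarily small steps $\Delta$ in this direction without undershoot and with a bounded rise time.
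\end{remark}

\section{Solvability of Problems~\ref{p1} and~\ref{p2}}

\subsection{Unavoidable undershoot}

The main estimate applies to arbitrary small signals, not only to solutions of \eqref{plant}. This will allow us to truncate a motion before it becomes large.

\begin{proposition}\label{prop:est}
Let $(\lambda,\varphi)$ be a regular blocking pair that is not removable. Let $(w_\nu)$ be a null sequence with values in $\real^{n+m}$, and let $q_\nu=P(\partial)w_\nu+R(w_\nu)$. Then there are $\varepsilon_\nu\to0$ such that, for large $\nu$,
\begin{equation}\label{mainest}
\int e^{-\lambda t}\varphi^\top q_\nu\,dt+J_3(w_\nu)\le\varepsilon_\nu\,J_1(q_\nu).
\end{equation}
\end{proposition}

\begin{IEEEproof}
We omit the index $\nu$. Since $[\,W\ \ V\,]$ is unimodular, there are null sequences $a$ and $b$ with
\[
w=w_{\rm v}+w_{\rm h},\qquad w_{\rm v}=W(\partial)\,a,\qquad w_{\rm h}=V(\partial)\,b .
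\]
Let $Y=J_1(q)$ and $Z=J_2(E(\partial)b)$, with $E$ as in Lemma~\ref{lem:hidden}(ii). If $m=p$, take $w_{\rm h}=0$ and $Z=0$.

We have $(PW)(\partial)\,a=q-R(w)$. Since $\sup|q|\to0$ and $R(w)=O(|w|^2)$,
\[
J_{5/4}\big((PW)(\partial)\,a\big)\le c\,\big(Y+J_{5/2}(w)\big).
\]
Lemma~\ref{lem:null}, with $M=PW$ and then with $M=E$, gives
\begin{align}
J_\beta(w_{\rm v})&=o\big(Y+J_{5/2}(w)\big)&&\text{for every $\beta>5/4$,}\label{estv}\\
J_\beta(w_{\rm h})&=o(Z)&&\text{for every $\beta>2$.}\label{esth}
\end{align}
Taking $\beta=5/2$ in both, we get $J_{5/2}(w)=o(Y+Z+J_{5/2}(w))$. As $J_{5/2}(w)$ is finite, $J_{5/2}(w)=o(Y+Z)$. By \eqref{estv} and \eqref{esth}, the four quantities
\[
J_{3/2}(w_{\rm v}),\qquad J_2(w_{\rm v}),\qquad J_3(w_{\rm h}),\qquad J_3(w)
\]
are then all $o(Y+Z)$.

Young's inequality gives $|w_{\rm v}||w_{\rm h}|\le|w_{\rm v}|^{3/2}+|w_{\rm h}|^3$, and so
\[
\big|\varphi^\top R(w)-w_{\rm h}^\top H_\varphi\,w_{\rm h}\big|\le c\,\big(|w_{\rm v}|^{3/2}+|w_{\rm v}|^2+|w_{\rm h}|^3+|w|^3\big).
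\]
Moreover, $\int e^{-\lambda t}\varphi^\top P(\partial)w\,dt=\varphi^\top P(\lambda)\,\hat w(\lambda)=0$. By Lemma~\ref{lem:hidden}(ii),
\[
\int e^{-\lambda t}\varphi^\top q\,dt+J_3(w)=-Z+o(Y+Z),
\]
which implies \eqref{mainest}.
\end{IEEEproof}

\begin{theorem}\label{th:nec}
Let Assumption~\ref{ass} hold, and suppose that some regular blocking pair is not removable. Then there exist $N\ge1$ and $\varepsilon>0$ such that every non-zero $(N,\varepsilon)$-slow motion has $y_i(t)<0$ for some $i$ and $t$. In particular, Problem~\ref{p2} is not solvable.
\end{theorem}

\begin{IEEEproof}
Let $(\lambda,\varphi)$ be such a pair. If the claim is false, then for each integer $\nu\ge2$ there is a non-zero $(\nu,\nu^{-2})$-slow motion $w_\nu$ with output $y_\nu\ge0$. For large $\nu$ we can find $T_\nu>0$ such that
\begin{equation}\label{cut}
|w_\nu(t)|\le\frac3\nu\quad\text{for $t\le T_\nu+1$},\qquad
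e^{-\lambda T_\nu}\le\frac1\nu\int_0^{T_\nu}e^{-\lambda t}|w_\nu|^3\,dt .
\end{equation}
If $|w_\nu|<1/\nu$ at all times, any sufficiently large $T_\nu$ will do. Otherwise let $t_\nu$ be the first time at which $|w_\nu|=1/\nu$, and take $T_\nu=t_\nu+\nu$. The first inequality follows from $|\dot w_\nu|\le\nu^{-2}$. The same bound gives $|w_\nu|\ge1/(2\nu)$ on $[t_\nu,t_\nu+1]$. The integral is therefore at least $e^{-\lambda(t_\nu+1)}(2\nu)^{-3}$, and the second inequality holds for large $\nu$.

The truncated functions $\tilde w_\nu(t)=(1-\chi(t-T_\nu))\,w_\nu(t)$ form a null sequence. By \eqref{plant2}, the function $q_\nu=P(\partial)\tilde w_\nu+R(\tilde w_\nu)$ equals $(0,y_\nu)$ for $t\le T_\nu$. It is bounded uniformly in $\nu$ on $[T_\nu,T_\nu+1]$ and vanishes afterwards. Put
\[
Y_\nu=\int_0^{T_\nu}e^{-\lambda t}|y_\nu|\,dt,\qquad L_\nu=J_3(\tilde w_\nu)>0,\qquad\eta_{\min}=\min_i\eta_i>0 .
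\]
By \eqref{cut}, the interval $[T_\nu,T_\nu+1]$ contributes at most $cL_\nu/\nu$ in absolute value to either integral of $q_\nu$ in \eqref{mainest}. Since $y_\nu\ge0$, we have $\eta^\top y_\nu\ge\eta_{\min}|y_\nu|$. Proposition~\ref{prop:est} now gives
\[
\eta_{\min}Y_\nu+(1-c/\nu)\,L_\nu\le\varepsilon_\nu\,\big(Y_\nu+cL_\nu/\nu\big),
\]
which is impossible for large $\nu$.
\end{IEEEproof}

The motions in Theorem~\ref{th:nec} need not follow the path $\gamma$, nor even stay bounded. In particular, the undershoot cannot be avoided by first drifting slowly, at constant output, to a more favourable equilibrium.

\subsection{The solvability condition}

Theorems~\ref{th:suff} and~\ref{th:nec} together give the main result.

\begin{theorem}\label{th:main}
Let Assumption~\ref{ass} hold, and let every blocking pair be regular. The following statements are equivalent:
\begin{enumerate}
\item Problem~\ref{p1} is solvable;
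\item Problem~\ref{p2} is solvable;
\item for every blocking pair $(\lambda,\varphi)$, the matrix $V(s)^\ast H_\varphi V(s)$ has a positive eigenvalue at some point of the line $\re s=\lambda/2$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:square}
Let Assumption~\ref{ass} hold, and let $m=p$. If $\eta>0$ in every blocking pair, then Problem~\ref{p1} is solvable if and only if there is no blocking pair. In particular, for a SISO plant, Problem~\ref{p1} is solvable if and only if the linearisation at the initial equilibrium has no positive real zero.
\end{corollary}

\begin{IEEEproof}
When $m=p$ no pair is removable. When $p=1$, a non-zero left null vector of $P(\lambda)$ with $\lambda>0$ has $\eta\ne0$ by stabilisability, and can be scaled so that $\eta=1$.
\end{IEEEproof}

\begin{remark}
Condition 3 can be checked with one semidefinite feasibility problem for each positive real zero $\lambda$. Let $\Lambda(\omega)$ be the block column with blocks $I,\omega I,\ldots,\omega^{\deg V}I$. By the factorisation theorem, a pair is not removable exactly when $-\Pi(\omega)\equiv\Lambda(\omega)^\ast X\Lambda(\omega)$ for some positive semidefinite Hermitian $X$. This identity and the constraints $\varphi^\top P(\lambda)=0$, $\eta\ge0$, $\sum_i\eta_i=1$ are linear in $(\varphi,X)$.
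\end{remark}

\begin{example}
For the converter of Example~\ref{ex:boost}, Theorem~\ref{th:suff} shows that the voltage can be lowered monotonically from $2$ to any value in $(1,2)$. By Theorem~\ref{th:nec}, every sufficiently slow increase of the voltage involves a dip below $2$.
\end{example}

\begin{example}
Consider
\[
\dot x_1=x_1-u_1+\kappa\,x_2^2-u_2^2,\qquad\dot x_2=u_2,\qquad y=\sigma u_1,
\]
with $\sigma=\pm1$ and $\gamma(\theta)=\sigma(\theta,0,\theta,0)$. The only zero is $\lambda=1$, with $\varphi=(\sigma,0,1)$. Taking $V(s)=(0,1,0,s)$, we find
\[
\Pi(\omega)=\sigma\big(\kappa-\tfrac14-\omega^2\big).
\]
For $\sigma=-1$, Problem~\ref{p1} is solvable for every $\kappa$. For $\sigma=1$, it is solvable if and only if $\kappa>1/4$. Theorem~\ref{th:main} covers the borderline value $\kappa=1/4$, where $\Pi$ is only semidefinite. For $\kappa>1/4$ the zero forces undershoot in neither direction.
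\end{example}

\begin{example}
Consider $\dot x=u-x$, $y=x+(2-3x)(u-x)$. At the equilibrium $x=u=y=\theta$, the transfer function is $(1+(2-3\theta)s)/(1+s)$, which has a positive zero exactly when $\theta>2/3$. By Corollary~\ref{cor:square}, the output can be taken monotonically from $0$ to $1$, although the transition ends in the non-minimum phase region. Every sufficiently slow transition from $1$ back to $0$ undershoots.
\end{example}

We finally show that Theorem~\ref{th:nec} needs both of its restrictions.

\begin{remark}\label{rem:reg}
Without regularity, the first two derivatives of the plant do not determine the answer. Consider
\[
\dot x=x-u_1+c\,u_2^4,\qquad c=\pm1,\qquad\gamma(\theta)=(\theta-c\,\theta^4,\theta,\theta).
\]
There is a blocking pair with $\lambda=1$ that is not removable. With $y=u_1$ it has $\Pi\equiv0$, and with $y=(u_1,u_2)$ it has $\eta=(1,0)$. Every transition satisfies $\int e^{-t}u_1\,dt=c\int e^{-t}u_2^4\,dt$, so for $c=-1$ every transition undershoots. For $c=1$, take $\theta(t)$ from \eqref{sched}, and set $u_2(t)=\theta(t)$ and $u_1(t)=\theta(t-T)$, where $T>0$ is chosen so that the two integrals agree. Then $x(t)=\int_t^\infty e^{t-t'}(u_1-u_2^4)\,dt'$ vanishes for $t\le0$. Letting $\delta\to0$ solves Problem~\ref{p1} for both choices of output.
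\end{remark}

\begin{remark}\label{rem:slow}
In Theorem~\ref{th:nec} it is not enough to assume that $\dot x$ and $u$ are small. Consider the SISO plant
\[
\dot z=z-y+(y^{(3)})^2,\qquad y^{(4)}=u,
\]
whose linearisation has a zero at $1$. Fix small $\varepsilon,\delta_0>0$ and a non-zero $\beta\in C_c^\infty$, non-negative and supported in $(1,2)$. For large $\Omega$, define a ripple $k$ by $k(0)=0$ and $\dot k=\varepsilon\,\Omega^{-3}\beta(t)(1+\sin\Omega t)$. Let $y=(1-k(\infty))\,\theta+k$, with $\theta$ from \eqref{sched}, and
\[
I(\delta)=\int e^{-t}\big(y-(y^{(3)})^2\big)\,dt .
\]
For $\delta=0$, the first term contributes $O(\Omega^{-3})$ and the second has exact order $\Omega^{-2}$, so $I(0)<0$ for large $\Omega$. On the other hand, $I(\delta_0)$ tends to $\int e^{-t}(\theta-(\theta^{(3)})^2)\,dt>0$ as $\Omega\to\infty$. Hence $I(\delta)=0$ for some $\delta\in(0,\delta_0)$. With $z(t)=\int_t^\infty e^{t-t'}(y-(y^{(3)})^2)\,dt'$ we obtain a monotonic transition from $y=0$ to $y=1$ in which $\dot x$ and $u$ are $O(\varepsilon+\delta_0^2)$.
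\end{remark}

\section*{Concluding remarks}

Under Assumption~\ref{ass}, and when the blocking pairs are regular, the existence of slow monotonic transitions is decided by the first two derivatives of the plant at the initial equilibrium. A real non-minimum phase zero $\lambda$ whose direction agrees with the step is an obstacle exactly when no hidden motion growing at the rate $\lambda/2$ acts on it with the favourable sign. Three questions are not addressed here:
\begin{itemize}
\item If a blocking pair is neither regular nor removable, higher-order terms can decide the outcome, as in Remark~\ref{rem:reg}. Theorem~\ref{th:nec} can still be tried on the plant that retains only the outputs with $\eta_i>0$, but we have no complete criterion for this case.
\item The construction gives no useful bound on the settling time. The fastest monotonic transition depends on the plant away from the initial equilibrium.
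\item The feedforward term in \eqref{law} uses the exact model. It remains to determine for which classes of model error exact monotonicity can be preserved.
\end{itemize}

\begin{thebibliography}{99}

\bibitem{Middleton} R. H. Middleton, ``Trade-offs in linear control system design,'' {\em Automatica}, vol.~27, pp.~281--292, 1991.

\bibitem{Hoagg} J. B. Hoagg and D. S. Bernstein, ``Nonminimum-phase zeros: Much to do about nothing,'' {\em IEEE Control Systems Magazine}, vol.~27, no.~3, pp.~45--57, 2007.

\bibitem{Darbha} S. Darbha, ``On the synthesis of controllers for continuous time LTI systems that achieve a non-negative impulse response,'' {\em Automatica}, vol.~39, pp.~159--165, 2003.

\bibitem{Taghavian} H. Taghavian, ``Fundamental limitations of monotonic tracking systems,'' arXiv:2508.08844, 2025.

\bibitem{Johansson} K. H. Johansson, ``Interaction bounds in multivariable control systems,'' {\em Automatica}, vol.~38, pp.~1045--1051, 2002.

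\bibitem{NTSF} L. Ntogramatzidis, J.-F. Tr\'egou\"et, R. Schmid and A. Ferrante, ``A structural solution to the monotonic tracking control problem,'' arXiv:1412.1868, 2014.

\bibitem{Krstic} M. Krstic and M. Bement, ``Nonovershooting control of strict-feedback nonlinear systems,'' {\em IEEE Trans. Automatic Control}, vol.~51, pp.~1938--1943, 2006.

\bibitem{Schmid} R. Schmid, ``Nonovershooting output regulation for feedback linearisable MIMO systems,'' arXiv:1910.07726, 2019.

\bibitem{Lau} K. Lau, R. H. Middleton and J. H. Braslavsky, ``Undershoot and settling time tradeoffs for nonminimum phase systems,'' {\em IEEE Trans. Automatic Control}, vol.~48, pp.~1389--1393, 2003.

\bibitem{Seron} M. M. Seron, J. H. Braslavsky, P. V. Kokotovi\'c and D. Q. Mayne, ``Feedback limitations in nonlinear systems: From Bode integrals to cheap control,'' {\em IEEE Trans. Automatic Control}, vol.~44, pp.~829--833, 1999.

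\bibitem{Aguiar} A. P. Aguiar, J. P. Hespanha and P. V. Kokotovi\'c, ``Performance limitations in reference tracking and path following for nonlinear systems,'' {\em Automatica}, vol.~44, pp.~598--610, 2008.

\bibitem{Brammer} R. F. Brammer, ``Controllability in linear autonomous systems with positive controllers,'' {\em SIAM J. Control}, vol.~10, pp.~339--353, 1972.

\bibitem{Heemels} W. P. M. H. Heemels and M. K. Camlibel, ``Controllability of linear systems with input and state constraints,'' in {\em Proc. 46th IEEE Conference on Decision and Control}, 2007.

\bibitem{CoronTrelat} J.-M. Coron and E. Tr\'elat, ``Global steady-state controllability of one-dimensional semilinear heat equations,'' {\em SIAM J. Control Optim.}, vol.~43, pp.~549--569, 2004.

\bibitem{Coron} J.-M. Coron, {\em Control and Nonlinearity}. American Mathematical Society, 2007.

\bibitem{BM} K. Beauchard and F. Marbach, ``Quadratic obstructions to small-time local controllability for scalar-input systems,'' {\em J. Differential Equations}, vol.~264, pp.~3704--3774, 2018.

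\bibitem{Bittanti} S. Bittanti, G. Fronza and G. Guardabassi, ``Periodic control: A frequency domain approach,'' {\em IEEE Trans. Automatic Control}, vol.~18, pp.~33--38, 1973.

\bibitem{Yakubovich} V. A. Yakubovich, ``Factorization of symmetric matrix polynomials,'' {\em Soviet Math. Doklady}, vol.~11, pp.~1261--1264, 1970.

\bibitem{RR} M. Rosenblum and J. Rovnyak, {\em Hardy Classes and Operator Theory}. Oxford University Press, 1985.

\bibitem{Nirenberg} L. Nirenberg, ``On elliptic partial differential equations,'' {\em Ann. Scuola Norm. Sup. Pisa}, vol.~13, pp.~115--162, 1959.

\bibitem{Berman} A. Berman and R. J. Plemmons, {\em Nonnegative Matrices in the Mathematical Sciences}. SIAM, 1994.

\end{thebibliography}

\end{document}
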